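# The Approximability of Multileaf Collimator Leaf Sequencing without Tongue-and-Groove Underdosage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how efficiently a fluence map with $m$ rows and $n$ columns can be delivered without tongue-and-groove underdosage by a multileaf collimator whose leaves may interdigitate. A simple sweep comes within a factor $m$ of the minimum beam-on-time. We prove that, as a function of $m$, this is essentially the best possible guarantee. Unless P = NP, for no fixed $\delta>0$ can a polynomial-time algorithm find a plan with integer intensities and cost at most $m^{1-\delta}\,\mathrm{OPT}+n^{1-\delta}$, whether cost means beam-on-time, number of apertures, or total treatment time. The bound persists if intensities are real numbers with any fixed positive minimum, and if underdosage is only penalized through the tongue-and-groove index. The hard maps are wide, with $n$ close to $m^2$, and their entries grow with their size.

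We also give a polynomial-time algorithm that eliminates the underdosage with integer intensities. Its beam-on-time is at most $1+\varepsilon$ times the optimum plus $O(n\,\varepsilon^{-4}\log^4(2m))$. The additive term does not depend on the entries of the map, and its exponent of $n$ cannot be lowered unless P = NP.

## 1 Introduction and Literature Survey

A radiation beam aimed at a tumor also crosses healthy tissue, so its intensity is modulated to place the dose where it is needed. In *intensity modulated radiation therapy*, the desired modulation is a *fluence map* $B\in\mathbb N^{m\times n}$, whose cells are called *bixels*. It is produced by a *multileaf collimator* with one pair of leaves per row. A setting of the leaves is an *aperture*: a binary matrix in which the ones of each row, if any, are consecutive. A *plan* is a decomposition

$$B=\sum_{k=1}^N I_kS_k$$

into apertures $S_k$ with intensities $I_k>0$. It is *integral* if all intensities are integers, as is usually assumed. Its efficiency is measured by the number of apertures $N$, the *beam-on-time* $\mathrm{BOT}=\sum_k I_k$, or the *total treatment time* $w_1N+w_2\mathrm{BOT}$.

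Leaves of neighboring rows interlock, so the border between two vertically adjacent bixels is fully irradiated only while both are open. Consider the two plans

$$\begin{bmatrix}1&1&1\\1&0&1\end{bmatrix}=\begin{bmatrix}1&1&1\\1&0&0\end{bmatrix}+\begin{bmatrix}0&0&0\\0&0&1\end{bmatrix}=\begin{bmatrix}1&1&0\\1&0&0\end{bmatrix}+\begin{bmatrix}0&0&1\\0&0&1\end{bmatrix}.$$

Both are optimal under all three measures. The first opens the bixels of the last column at different times and underdoses their border, while the second does not. This is the *tongue-and-groove effect*, which Que et al. [16] quantify by the *tongue-and-groove index* (TGI). We call a plan with index zero *TG-free*.

If the effect is ignored, beam-on-time can be minimized in polynomial time (Bortfeld et al. [6], Ahuja and Hamacher [1]). Minimizing the number of apertures is strongly NP-hard (Baatar et al. [3]), but can be approximated within a factor logarithmic in the largest entry (Luan et al. [14], Biedl et al. [4]). Taşkın et al. [19] minimized total treatment time exactly on clinical instances, and then searched the optimal plans heuristically for one with small TGI. They contrasted this with a method of Siochi [18], which is reported to remove the effect at the price of 10% to 30% more apertures. Their comparison raises the question that we study. If an efficient plan without underdosage exists, how close to it can an efficient algorithm come?

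Van Santvoort and Heijmen [20] removed the effect by synchronizing the leaves. Kamath et al. [13] minimized beam-on-time among TG-free plans whose leaves all move in one direction. Kalinowski [12] proved that one direction suffices when interdigitation is also forbidden. For collimators that permit interdigitation, which is the model of [19] and of this paper, Engelbeen and Kiesel [9] solved the case of binary maps and left the general case open. Engelbeen et al. [8] used linear programming and rounding for a related problem in which the map is delivered only approximately. For exact TG-free delivery, we know of no published inapproximability result, nor of a published guarantee better than the elementary factor $\min\{m,n\}$.

Our main result is that the factor $m$ cannot be improved to $m^{1-\delta}$ unless P = NP. This holds even for maps on which the effect can be removed at no cost, because some TG-free plan minimizes both efficiency criteria among *all* plans. Our second result shows that, for beam-on-time, the difficulty is essentially confined to a polylogarithmic number of intensity units per column. Once that much is allowed, the ratio drops to $1+\varepsilon$.

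Section 2 develops the algorithm, and Section 3 proves the lower bounds. Section 4 lists the questions that remain.

## 2 Rounding Algorithm

We introduce our notation and the sweep in Section 2.1. Section 2.2 divides a fractional plan into a small number of sweeps per row. We round these one column at a time in Section 2.3, and assemble an integral plan in Section 2.4.

### 2.1 Sweep Framework

Let $x^+=\max\{x,0\}$. We border every matrix $E=(e_{ij})$ with zeros and write

$$\Delta_{ij}E=e_{ij}-e_{i-1,j},\qquad i=1,\dots,m+1,\ j=1,\dots,n.$$

A *conflict* of a plan is a tuple $(i,j,k,k')$ with $\Delta_{ij}S_k=1$ and $\Delta_{ij}S_{k'}=-1$. The index of [16, 19] is

$$\mathrm{TGI}=\sum_{\text{conflicts }(i,j,k,k')}\min\{I_k,I_{k'}\}.\tag{1}$$

We say that $E$ *conforms* to $B$ if every nonzero $\Delta_{ij}E$ satisfies $\Delta_{ij}E\cdot\Delta_{ij}B>0$. Since $\Delta_{ij}B=\sum_kI_k\Delta_{ij}S_k$, a plan is TG-free exactly when all its apertures conform to $B$. Conformity is transitive, and nonnegative combinations of matrices that conform to $B$ also conform to $B$.

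The minimum beam-on-time over all plans is

$$z(B)=\max_i\sum_{j=1}^n(b_{ij}-b_{i,j+1})^+,\tag{2}$$

and an integral plan attains it [1, 6]. Let $z_{\rm LP}$ and $z_{\rm IP}$ denote the minimum beam-on-time over TG-free plans and over integral TG-free plans, respectively. We assume that $B\ne0$.

We describe a sweep by its timetable, as in [12, 13]. A *schedule of length $T$* for a nonnegative real matrix $E$ is a real matrix $P$ such that, with $Q=P-E$,

(S1) $0\le q_{ij}\le p_{ij}\le T$ for all $i,j$;

(S2) the rows of $P$ and $Q$ are nondecreasing;

(S3) $\Delta_{ij}P$ lies between $0$ and $\Delta_{ij}E$ for $i=2,\dots,m$ and all $j$.

Bixel $(i,j)$ is to be open during the time interval $(q_{ij},p_{ij}]$.

**Lemma 1.** From a schedule of length $T$ for an integer matrix $E$, we can compute an integral TG-free plan for $E$ with beam-on-time at most $T$ and at most $2mn$ apertures.

*Proof.* Since $E$ is integral, rounding every entry of $P$ down preserves (S1)–(S3). After doing so, let the aperture for time $\theta=1,\dots,\lfloor T\rfloor$ expose the bixels with $q_{ij}<\theta\le p_{ij}$. These matrices are apertures by (S2), and they sum to $E$ by (S1). By (S3), the time intervals of vertically adjacent bixels are nested, so there is no conflict. The aperture changes only when $\theta$ passes an entry of $P$ or $Q$. We merge repetitions and drop empty apertures. □

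The following elementary bound is our baseline.

**Proposition 1.** For every nonnegative integer matrix $E$, we can compute in polynomial time an integral TG-free plan with beam-on-time at most $\min\{m\,z(E),\ n\max_{i,j}e_{ij}\}$.

*Proof.* Let $d_j=\max_i(e_{ij}-e_{i,j+1})^+$. Setting $q_{ij}=\sum_{j'<j}d_{j'}$ and $P=Q+E$ gives a schedule of length $\sum_{j=1}^nd_j$. This sum is at most each of the two stated quantities. □

With unrestricted real intensities, a TG-free plan attaining $z_{\rm LP}$ can be found by linear programming (see Appendix A). The rest of this section shows how to round it.

**Theorem 1.** Let $0<\varepsilon\le1$, $h=\lceil\log_2(m+1)\rceil$ and $\rho=\lceil h/\varepsilon\rceil$. In time polynomial in $1/\varepsilon$ and the binary size of $B$, we can compute an integral TG-free plan with

$$\mathrm{BOT}\le(1+\varepsilon)z_{\rm LP}+72\rho^4n.$$

### 2.2 Grouping a Fractional Plan into Sweeps

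Take a TG-free plan with beam-on-time $z_{\rm LP}$. Cut each aperture between every two consecutive rows that have no exposed column in common, and call the nonempty parts *pieces*. Each piece conforms to $B$ and occupies an interval of rows. Its *weight* is the intensity of its aperture. The pieces that meet any one row have total weight at most $z_{\rm LP}$.

We enlarge the row interval of each piece to a *window*, so that few distinct windows meet any row. The method adapts the linear grouping of Fernandez de la Vega and Lueker [10]. Put $W=2\rho^2$.

**Lemma 2.** The windows can be chosen so that each row lies in at most $W$ distinct windows, and the pieces assigned to those windows have total weight at most $(1+\varepsilon)z_{\rm LP}$.

*Proof.* The *anchor* of an interval is its unique row that is divisible by the highest power of two. If the anchor $r$ is an odd multiple of $2^a$, then the interval lies strictly between $r-2^a$ and $r+2^a$. For fixed $a$ these ranges are disjoint. Hence the intervals through any row have at most $h$ different anchors.

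Let $x_r(i)$ be the weight of the intervals with anchor $r$ that contain row $i$, and let $\lambda_r(i)=\lceil\rho\,x_r(i)/z_{\rm LP}\rceil$. This integer is at most $\rho$ and does not increase as $i$ moves away from $r$. Moreover,

$$\sum_r\lambda_r(i)\le\rho+h\qquad\text{for every row }i.\tag{3}$$

Move each end of each interval away from its anchor $r$ for as long as $\lambda_r$ stays constant.

Consider a row $i\ge r$; the case $i<r$ is symmetric. If an enlarged interval with anchor $r$ contains $i$, then its original last row $t$ satisfies $1\le\lambda_r(t)\le\lambda_r(i)$. Such windows therefore have at most $\lambda_r(i)$ different last rows, and at most $\rho$ different first rows. The corresponding original intervals all contain the first row $i_0\ge r$ with $\lambda_r(i_0)=\lambda_r(i)$. Their weight is thus at most $x_r(i_0)\le\lambda_r(i)z_{\rm LP}/\rho$. Summing over $r$ and using (3) and $h\le\varepsilon\rho$ proves both claims. □

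For each distinct window $c$, let $E_c$ be the weighted sum of its pieces and $T_c$ their total weight. Then $B=\sum_cE_c$, and each $E_c$ conforms to $B$ and vanishes outside the rows of $c$.

**Lemma 3.** The matrix $E_c$ has a schedule of length $T_c$.

*Proof.* For a single piece $S$, let $l_i$ be the first exposed column of row $i$. In rows outside the piece, copy $l_i$ from the nearest row of the piece. Set $p_{ij}=1$ if $j\ge l_i$, and $p_{ij}=0$ otherwise. Conditions (S1) and (S2) hold with length one.

If $i\ge2$ and $\Delta_{ij}P=1$, then rows $i-1$ and $i$ belong to the piece and $l_i\le j<l_{i-1}$. These rows share an exposed column, so column $j$ is exposed in row $i$ and not in row $i-1$. Thus $\Delta_{ij}S=1$. The case $\Delta_{ij}P=-1$ is symmetric, and (S3) follows.

Now take the weighted sum of these schedules. Condition (S3) is preserved because all nonzero values $\Delta_{ij}S$ at a given position have the same sign. □

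### 2.3 Rounding One Column

Rounding the entries of $E_c$ is not enough. By (S3), a schedule can change from row to row only where $E_c$ changes, so we must also preserve the vertical variation of $E_c$.

Fix a column and suppress its index. For a sequence $e(0),\dots,e(m+1)$, define its *rise* and *fall* by

$$a(i)=\sum_{t=1}^i(\Delta_te)^+,\qquad f(i)=\sum_{t=1}^i(-\Delta_te)^+.$$

Let $b$ and $e_c$ be the columns of $B$ and $E_c$, and let $a_c,f_c$ be the rise and fall of $e_c$. Thus $e_c=a_c-f_c$.

**Lemma 4.** We can compute nonnegative integer sequences $e'_c$, each vanishing outside its window, such that:

(i) every $e'_c$ conforms to $b$;

(ii) the remainder $b-\sum_ce'_c$ is nonnegative and conforms to $b$;

(iii) the rise $a'_c$ and fall $f'_c$ of $e'_c$ satisfy $0\le a_c-a'_c\le3W$ and $-1\le f_c-f'_c\le2W$.

*Proof.* Each window has integer counters $A_c$ and $F_c$, initially zero. We perform steps $i=1,\dots,m+1$.

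- If $\Delta_ib>0$, distribute as many as possible of $\Delta_ib$ units to the counters $A_c$ of windows containing row $i$, subject to $A_c\le a_c(i)$.
- If $\Delta_ib<0$, distribute as many as possible of $-\Delta_ib$ units to the counters $F_c$ of windows containing row $i-1$, subject to $F_c\le\min\{A_c,\lceil f_c(i)\rceil\}$.

Units that cannot be placed are discarded. Each step can be done with one update per window. We claim that after step $i$,

$$\sum_{c\ni i}\big(a_c(i)-A_c\big)\le W,\tag{4}$$

$$\sum_{c\ni i-1}\big(f_c(i)-F_c\big)\le W,\tag{5}$$

$$\sum_{c\ni i}(A_c-F_c)\le b(i).\tag{6}$$

We use induction on $i$. A window joins each sum with term zero and leaves it with a nonnegative term. For (5), the latter holds because a window that has ended satisfies $f_c=a_c\ge A_c\ge F_c$. Changes in the ranges of summation therefore cannot increase the sums, and three cases remain.

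If nothing is discarded, the step leaves the sums in (4) and (5) unchanged and changes the sum in (6) by $\Delta_ib$.

If $\Delta_ib>0$ and a unit is discarded, then every term of (4) is less than one. The sum in (5) is unchanged, and that in (6) grows by less than $\Delta_ib$.

If $\Delta_ib<0$ and a unit is discarded, then the sum in (4) is unchanged. Every window containing row $i-1$ has $F_c=A_c$ or $F_c\ge f_c(i)$. In either case,

$$f_c(i)-F_c\le a_c(i)-A_c,\qquad\text{equivalently}\qquad A_c-F_c\le e_c(i).$$

The first form yields (5), using (4) for step $i-1$. The second yields (6). This proves the claim.

All quantities of a window are constant after it ends. Hence $0\le a_c-A_c\le W$ at every step. Each term of (5) exceeds $-1$, so also $-1<f_c-F_c\le2W$ at every step. In particular, the final value of $A_c-F_c$ is at most $2W$.

To remove this final surplus, let $\mu_c(i)$ be the minimum of $A_c-F_c$ over steps $i,\dots,m+1$, and set

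$$e'_c=A_c-F_c-\mu_c.$$

This sequence is nonnegative and vanishes outside $c$. The sequence $\mu_c$ is nondecreasing and lies in $[0,2W]$. If it increases at step $i$, then $\mu_c(i-1)$ equals the value of $A_c-F_c$ at step $i-1$, so its increase is at most that of $A_c$. Thus $a'_c=A_c-\mu_c$ and $f'_c=F_c$, which gives (i) and (iii). The remainder conforms to $b$ because step $i$ distributes at most $|\Delta_ib|$ units, and it is nonnegative by (6). □

Apply Lemma 4 to every column, and call the resulting matrices $E'_c$. By (iii), corresponding entries of $E'_c$ and $E_c$ differ by at most $4W$.

**Lemma 5.** The matrix $E'_c$ has a schedule of length $T_c+14Wn$.

*Proof.* Let $p$ be one column of the schedule from Lemma 3. Write $p(i)=p(1)+\alpha(i)-\varphi(i)$, where $\alpha$ and $\varphi$ accumulate its increases and decreases after row $1$. By (S3), the increments of $\alpha$ and $\varphi$ are at most those of $a_c$ and $f_c$, respectively. Define $\alpha'(1)=0$ and

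$$\alpha'(i)=\min\{\alpha(i),\ \alpha'(i-1)+a'_c(i)-a'_c(i-1)\}.$$

The increments of $\alpha'$ lie between zero and those of $a'_c$. If $t\le i$ is the last row with $\alpha'(t)=\alpha(t)$, then

$$0\le\alpha(i)-\alpha'(i)\le(a_c-a'_c)(i)-(a_c-a'_c)(t)\le3W.$$

Define $\varphi'$ in the same way from $\varphi$ and $f'_c$. Then $0\le\varphi-\varphi'\le2W+1\le3W$.

The sequence $p'=p(1)+\alpha'-\varphi'$ satisfies (S3) for $e'_c$. It differs from $p$ by at most $3W$, so $p'-e'_c$ differs from $p-e_c$ by at most $7W$. Adding $(14j-7)W$ to $p'$ in column $j$ preserves (S3) and restores (S1) and (S2) with the stated length. □

### 2.4 Constructing an Integral Plan

*Proof of Theorem 1.* By Lemmas 1 and 5, each $E'_c$ has an integral TG-free plan with beam-on-time at most $T_c+14Wn$. Its apertures conform to $B$ and are closed outside $c$. By Lemma 2, the plans whose windows contain any given row need at most

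$$K=\lfloor(1+\varepsilon)z_{\rm LP}+14W^2n\rfloor$$

time units in total.

Process the windows in order of their first rows. Give each plan the earliest units of $\{1,\dots,K\}$ that are not held by an earlier window intersecting its own. All such windows contain its first row, so enough units are free. The apertures assigned to one time unit occupy disjoint rows, and their sum is an aperture conforming to $B$. This delivers $\sum_cE'_c$ in time at most $K$. Each window adds $O(mn)$ times at which the aperture changes, so the assignment can be computed and stored in polynomial time and space.

The remainder $B-\sum_cE'_c=\sum_c(E_c-E'_c)$ is a nonnegative integer matrix that conforms to $B$. Its entries are at most $4W^2$, so Proposition 1 delivers it in a further $4W^2n$ units. The total is at most $(1+\varepsilon)z_{\rm LP}+18W^2n$, and $18W^2=72\rho^4$. □

## 3 Limits of Approximation

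We begin with an auxiliary packing problem in Section 3.1. Section 3.2 places many copies of it in one fluence map, and Section 3.3 shows that a plan must pay separately for each infeasible copy. We draw the consequences in Section 3.4.

### 3.1 A Two-Way Packing Problem

Let $G=(g_{tj})$ be a nonnegative integer matrix of *capacities* with $\sigma$ rows and $\omega\ge2$ columns. A *train* selects a row $\tau(j)$ in every column $j$. It is designated either *increasing*, with $\tau$ nondecreasing, or *decreasing*, with $\tau$ nonincreasing. For fixed $0<\gamma\le1$, consider the following problem.

**Two-Way Packing**

INSTANCE: A matrix $G$ and a positive integer $\kappa$, where every column of $G$ sums to at least $2\kappa$.

QUESTION: Is there a *$\gamma$-packing*? This is a collection of trains, each of weight at least $\gamma$, in which each of the two directions has total weight $\kappa$, and the trains through each cell $(t,j)$ weigh at most $g_{tj}$.

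One may view the columns as sections of a single track and the rows as departure times. Related two-way problems were proved hard by Disser et al. [7] and Naves [15]. We need the following gap version.

**Proposition 2.** For every fixed $0<\gamma\le1$, it is NP-hard to distinguish instances that have a packing with unit weights from instances that have no $\gamma$-packing, even when all numbers are written in unary.

*Proof.* See Appendix B. □

### 3.2 Construction of the Fluence Map

Fix an instance of size $s=\sigma+\omega+\sum_{t,j}g_{tj}$ and an integer $M\ge1$. We let $M$ increasing bundles of trains cross $M$ decreasing bundles, with a copy of $G$ at every crossing. Placing a hard instance at every crossing of a grid is an idea of Guruswami et al. [11]. In our setting apertures have no prescribed routes, so we must also ensure that one extra aperture cannot repair many crossings. The order of the crossings will guarantee this.

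Let $r_\ell=1+(\ell-1)(\sigma+2)$. The map has $r_{2M}$ rows, and we call rows $r_1,\dots,r_{2M}$ *stations*. We specify each column by its differences $\Delta_{ij}B$ for $i\le r_{2M}$. Unspecified differences are zero.

A *plain column* has difference $\kappa$ at every station. A *block of level $\ell$*, where $1\le\ell<2M$, consists of $\omega$ columns. The $j$th of them has difference

- $\kappa$ at every station other than $r_\ell$ and $r_{\ell+1}$;
- $g_{tj}$ at row $r_\ell+t$, for $t=1,\dots,\sigma$;
- $2\kappa-\sum_tg_{tj}\le0$ at row $r_\ell+\sigma+1$.

From left to right, the blocks are arranged in $M$ *passes*. Pass $p=1,\dots,M$ has blocks of levels

$$M-p+1,\ M-p+2,\ \dots,\ 2M-p.$$

We put one plain column between consecutive blocks and one at each end. The resulting matrix $B$ is nonnegative, has $M^2$ blocks, and has the constant value $2M\kappa$ in its last row. From one block to the next, the level increases by at most one.

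**Lemma 6.** If the instance has a packing with unit weights, then $B$ has a TG-free plan with at most $2Ms$ apertures, all of intensity one.

*Proof.* In the first column, place a bundle of $\kappa$ trains at each station. The first $M$ bundles are increasing and the others are decreasing. Each pass moves one increasing bundle through all decreasing bundles. Thus, on entering a block of level $\ell$, the bundle at $r_\ell$ is increasing and the bundle at $r_{\ell+1}$ is decreasing. These two follow the packing through the copy of $G$ and exchange stations, while all other bundles stay at their stations.

We obtain $2M\kappa\le Ms$ monotone sequences $\tau$ across the whole map. For each, the bixels $(i,j)$ with $i\ge\tau(j)$ form an aperture.

For each unused unit of capacity in row $r_\ell+t$ of a block, expose rows $r_\ell+t,\dots,r_\ell+\sigma$ of its column. Each level has at most $M$ blocks, and hence at most $Ms$ such bars. Bars of different levels occupy disjoint rows, so all bars fit into $Ms$ apertures. The apertures conform to $B$, and their differences sum to those of $B$. □

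### 3.3 Analysis of Arbitrary Plans

**Lemma 7.** Suppose that the instance has no $\gamma$-packing. If a plan for $B$ has $N$ apertures, all of intensity at least $\gamma$, and $X$ conflicts, then

$$5N+4X\ge M^2.$$

*Proof.* Consider an aperture and a column $j$ that it exposes in the last row. Let $\tau(j)$ be the smallest row such that the aperture exposes column $j$ from that row through the last. Each set $\{j:\tau(j)\le i\}$ is an intersection of intervals, one for each row from $i$ onward, and so is an interval. Hence $\tau$ is first nonincreasing and then nondecreasing.

Split $\tau$ into at most two *chains* on disjoint intervals of columns, one designated decreasing and the other increasing. Give each chain the intensity of its aperture as its weight. We use three facts.

(a) The chains present in any column have total weight $2M\kappa$.

(b) In a column $j$ without conflicts, the chains with $\tau(j)=i$ weigh at most $(\Delta_{ij}B)^+$.

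(c) If $\tau(j)=i$ and $\Delta_{ij}B=0$, then the aperture of the chain takes part in a conflict at $(i,j)$, in which it has difference $+1$.

Fact (a) follows from the last row of $B$. The other two hold because $\tau(j)=i$ implies that the aperture has difference $+1$ at $(i,j)$.

Take a block of level $\ell$ between plain columns $j_0$ and $j_1$, and define

$$\mathcal F=\{\text{increasing chains present at }j_0\text{ with }\tau(j_0)<r_{\ell+1}\},$$

$$\mathcal F'=\{\text{increasing chains present at }j_1\text{ with }\tau(j_1)<r_{\ell+2}\}.$$

Let $d$ be the number of chains that begin in columns $j_0+1,\dots,j_1$, plus the number of conflicts in columns $j_0,\dots,j_1$. We claim that

$$|\mathcal F'|\le|\mathcal F|+2d-1.\tag{7}$$

A chain of $\mathcal F'\setminus\mathcal F$ either begins after $j_0$ or satisfies $r_{\ell+1}\le\tau(j_0+1)<r_{\ell+2}$. Column $j_0+1$ has difference zero in all rows of the map in this range, so (c) applies in the second case. Therefore $|\mathcal F'\setminus\mathcal F|\le d$, which proves (7) when $d\ge1$.

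Now let $d=0$, so that $\mathcal F'\subseteq\mathcal F$. Suppose that $\mathcal F'=\mathcal F$. No chain begins in columns $j_0+1,\dots,j_1$, so by (a) the same chains are present in all columns from $j_0$ to $j_1$. By (a) and (b), in each of the two plain columns they lie at the stations, with weight exactly $\kappa$ at each.

Let $\mathcal I$ consist of the chains with $\tau(j_0)\le r_\ell$ and $\tau(j_1)\ge r_{\ell+1}$. Let $\mathcal D$ consist of those with $\tau(j_0)\ge r_{\ell+1}$ and $\tau(j_1)\le r_\ell$. The first $\ell$ stations carry the same weight in both plain columns, so $\mathcal I$ and $\mathcal D$ have equal weight. Since $\mathcal I\subseteq\mathcal F=\mathcal F'$, every chain of $\mathcal I$ has $\tau(j_1)=r_{\ell+1}$. Thus each of the two sets weighs at most $\kappa$.

By monotonicity, only chains of $\mathcal I\cup\mathcal D$ can visit the copy of $G$ in this block. By (a) and (b), chains of weight at least $2\kappa$ visit it in each of its columns. Hence $\mathcal I$ and $\mathcal D$ each weigh exactly $\kappa$, and all their chains lie in the copy of $G$ throughout the block. By (b) they form a $\gamma$-packing, a contradiction. This proves (7).

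The next block has level at most $\ell+1$, so its set $\mathcal F$ is contained in the present set $\mathcal F'$. We may therefore add (7) over all $M^2$ blocks. The first set $\mathcal F$ has at most $N$ members, there are at most $2N$ chains, and each conflict is counted at most twice. We obtain $M^2\le N+2(2N+2X)$. □

### 3.4 Inapproximability and Integrality Gap

**Theorem 2.** Fix $0<\delta<1$ and $0<\gamma\le1$. Given an $m\times n$ fluence map with entries at most $n$, and an integer $T$, it is NP-hard to distinguish the following cases.

(i) There is a TG-free plan with $T$ apertures of intensity one, and every plan has $N\ge T$ and $\mathrm{BOT}\ge T$.

(ii) Every plan whose intensities are at least $\gamma$ satisfies

$$\min\{N,\mathrm{BOT}\}+\mathrm{TGI}>m^{1-\delta}T+n^{1-\delta}.$$

*Proof.* Take an instance from Proposition 2. Choose $M$, polynomial in $s$, with $M^\delta>25s^2/\gamma$, and set $T=2Ms$. Construct the map of Section 3.2. Its entries are at most $T$, and it has at least $2T$ columns. Append a zero row, followed by a binary row with exactly $T$ ones, no two of them adjacent. An aperture can expose at most one of these ones, so every plan has $N\ge T$ and $\mathrm{BOT}\ge T$.

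If there is a packing with unit weights, pad the plan of Lemma 6 to $T$ apertures and give each aperture one of the appended ones. This is case (i).

Suppose instead that there is no $\gamma$-packing, and take a plan with intensities at least $\gamma$. Deleting the two appended rows creates no conflict, so Lemma 7 applies. We have $\mathrm{BOT}\ge\gamma N$, and $\mathrm{TGI}\ge\gamma X$ by (1). Therefore

$$\min\{N,\mathrm{BOT}\}+\mathrm{TGI}\ge\gamma(N+X)\ge\gamma M^2/5.\tag{8}$$

On the other hand, $m\le2Ms$ and $n\le M^2s$, so

$$m^{1-\delta}T+n^{1-\delta}\le5s^2M^{2-\delta}<\gamma M^2/5.$$

This is case (ii). □

**Corollary 1.** Fix $\delta$ and $\gamma$ as above, weights $w_1,w_2\ge0$ that are not both zero, and $0<w_3\le\infty$. Let a plan cost $w_1N+w_2\mathrm{BOT}+w_3\mathrm{TGI}$, where $w_3=\infty$ means that it must be TG-free. Let OPT be the least cost of an integral plan. Unless P = NP, no polynomial-time algorithm always returns a plan with intensities at least $\gamma$ and cost at most $m^{1-\delta}\mathrm{OPT}+n^{1-\delta}$.

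*Proof.* Apply Theorem 2 with $\delta/2$. In case (i), the algorithm returns cost at most $(w_1+w_2)m^{1-\delta}T+n^{1-\delta}$. In case (ii), its cost exceeds

$$\min\{w_1+w_2,w_3\}\,(m^{1-\delta/2}T+n^{1-\delta/2}).$$

The second bound is larger once $m$ and $n$ exceed a constant, which we ensure by increasing $M$. □

Proposition 1 achieves ratio $m$ for beam-on-time. Since integral plans satisfy $N\le\mathrm{BOT}$, it achieves ratio $(1+w_1/w_2)m$ whenever $w_2>0$. For all these objectives, the best polynomial-time exponent of $m$ is therefore exactly one, unless P = NP.

**Remark 1.** The maps of Theorem 2 are easy if underdosage is ignored. Each row of the construction in Section 3.2 is constant outside the blocks of a single level. Its sum in (2) is thus at most $2M\kappa+M(\kappa+\sum_{t,j}g_{tj})\le T$. In both cases, a plan with $N=\mathrm{BOT}=T$ can be found in polynomial time. All the difficulty lies in the step that [19] treats heuristically, namely choosing among optimal plans.

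**Remark 2.** Padding with zero rows makes the maps square. For $\delta<1/2$, the same choice of $M$ gives $n^{1/2-\delta}T<\gamma M^2/5$. Hence (8) also excludes the ratio $n^{1/2-\delta}$ on $n\times n$ maps.

Finally, we show without any complexity assumption that rounding must lose an amount proportional to $n$.

**Proposition 3.** There are arbitrarily large maps with $n=\Theta(m^2)$, $z_{\rm LP}=O(m)$ and $z_{\rm IP}=\Omega(n)$.

*Proof.* Appendix B gives a fixed instance $(G,\kappa)$ that has a packing with all weights $1/2$, but no $1$-packing. Let $B$ be its map, so that $m=\Theta(M)$ and $n=\Theta(M^2)$. The instance $(2G,2\kappa)$ has a packing with unit weights, and its map is $2B$. Halving the intensities in Lemma 6 gives $z_{\rm LP}=O(M)$. Lemma 7 with $\gamma=1$ gives $z_{\rm IP}\ge M^2/5$. □

## 4 Conclusions and Future Research

We have determined, up to lower-order factors and assuming P ≠ NP, two measures of how well the beam-on-time of integral TG-free plans can be approximated. The best ratio in terms of the number of leaf pairs is linear in $m$. The additive term that must accompany a ratio of $1+\varepsilon$ is linear in $n$. The lower bound also covers the number of apertures, total treatment time, and penalized underdosage. For beam-on-time it depends on the minimum intensity: any fixed positive minimum makes the problem hard, whereas without one it is a linear program.

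Several questions remain. For square maps, the best ratio lies between $n^{1/2-\delta}$ and $n$. Our hard maps have unbounded entries, so much better ratios may be possible when the number of intensity levels is fixed. Finally, the additive term of Theorem 1 is too large to be informative at clinical dimensions. It would be useful to reduce it, and to measure the gap between $z_{\rm LP}$ and $z_{\rm IP}$ on clinical data.

## Appendix A

We compute $z_{\rm LP}$ with the layered network model of Boland et al. [5], changing only the rule for arcs. For $i=1,\dots,m$, layer $i$ has a node $(i,\mathbf v)$ for every binary $n$-vector $\mathbf v$ with consecutive ones, including the zero vector. The source is $(0,\mathbf 0)$ and the sink is $(m+1,\mathbf 0)$. There is an arc from $(i-1,\mathbf v)$ to $(i,\mathbf v')$ if $(v'_j-v_j)\Delta_{ij}B>0$ whenever $v'_j\ne v_j$. Source–sink paths correspond exactly to the apertures that conform to $B$.

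Let $x(i,\mathbf v)$ be the flow through node $(i,\mathbf v)$. We minimize the value of a nonnegative source–sink flow subject to

$$\sum_{\mathbf v}v_j\,x(i,\mathbf v)=b_{ij}\qquad\forall\ i=1,\dots,m,\ j=1,\dots,n.$$

This linear program has $O(mn^4)$ variables and is feasible by Proposition 1. Every TG-free plan gives a feasible flow whose value is its beam-on-time. Conversely, decomposing an optimal flow into paths gives a TG-free plan with $O(mn^4)$ apertures and the same value.

## Appendix B

**Proposition 2.** *For every fixed $0<\gamma\le1$, it is NP-hard to distinguish instances that have a packing with unit weights from instances that have no $\gamma$-packing, even when all numbers are written in unary.*

*Proof.* We reduce from Label Cover. An instance is a bipartite graph with a map $\pi_e:\{1,\dots,R\}\to\{1,\dots,R\}$ for each edge $e=(x,x')$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $x$ to the label of $x'$. By [2, 17], for every $\eta>0$ there is an $R\ge2$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\eta$ can. We take $\eta=\gamma/2$.

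*A linear system.* Introduce a variable $y_{x,l}$ for each vertex $x$ and label $l$. For all vertices $x$, edges $e=(x,x')$ and labels $l$, impose

$$\sum_{l'}y_{x,l'}\ge1,\qquad\sum_{l'}y_{x,l'}\le1,\qquad y_{x,l}+\sum_{l'\ne\pi_e(l)}y_{x',l'}\le1.\tag{9}$$

A labeling that satisfies all edges gives a binary solution. Conversely, take a solution with values in $\{0\}\cup[\gamma,1]$. Each vertex has between one and $1/\gamma$ labels of positive value, and (9) implies $y_{x',\pi_e(l)}\ge y_{x,l}$. Choosing such a label uniformly and independently at each vertex satisfies each edge with probability at least $\gamma>\eta$.

It therefore suffices to construct an instance in which binary solutions give packings with unit weights, and $\gamma$-packings give solutions with values in $\{0\}\cup[\gamma,1]$. We use only the fact that every constraint bounds a sum of $R$ distinct variables by one. A *lower constraint* ($\ge1$) has *demand* $1$, and an *upper constraint* ($\le1$) has demand $R-1$. By adding unused variables or repeating a lower constraint, we make both the number of variables and the total demand equal to some $\kappa$. Rename the variables $y_1,\dots,y_\kappa$.

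*The capacities.* We use integer coordinates $(u,v)$ for the cell in row $u+v$ and column $v-u$. Cells whose row and column have different parities get capacity zero.

Variable $y_a$ owns the *band* of $u$-values $\{2a-1,2a\}$. Each constraint owns a band of $R$ consecutive $v$-values. The constraint bands partition a range $\{2\kappa+1,\dots,J\}$, with all lower constraints first. Let $V$ be the last value owned by a lower constraint. The matrix has columns $0,\dots,J$ and rows $-J,\dots,3J$, which can be renumbered afterward.

Suppose that a constraint has variable indices $a_1<\dots<a_R$ and band $v_1<\dots<v_R$. Its *special cells* are $(2a_i-1,v_i)$ for a lower constraint and $(2a_i,v_i)$ for an upper constraint, where $i=1,\dots,R$. They lie in columns $1,\dots,J-1$. The capacities are as follows, with all others zero.

- In columns $1,\dots,J-1$, special cells have capacity one, and the other cells with integer coordinates have capacity two.
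- In column $0$, each variable has a cell of capacity one at the first value of its band. Each constraint has a cell of capacity equal to its demand at the last value of its band.
- In column $J$, each variable has a cell of capacity one at the last value of its band. Each constraint has a cell of capacity equal to its demand at the first value of its band.

All column sums are at least $2\kappa$, with equality in columns $0$ and $J$. The instance has polynomial size in unary.

*From a binary solution to a packing.* Join the two end cells of variable $y_a$ by an increasing train. In the interior columns it has $u=2a$ if $y_a=1$, and $u=2a-1$ if $y_a=0$. Every constraint is satisfied, so the number of its special cells left free is at least its demand. Choose as many of these free cells as the demand. For each, join the end cells of the constraint by a decreasing train that has the $v$-value of that cell in all interior columns.

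An interior cell now carries at most one train of each direction, and a special cell carries at most one train. This is a packing with unit weights.

*From a $\gamma$-packing to a solution.* By parity, a train changes its row between every two consecutive columns. From left to right, $u$ is therefore nondecreasing along an increasing train, and $v$ is nonincreasing along a decreasing train.

Both end columns are filled to capacity. All usable cells of column $J$ have $v>2\kappa$, so no decreasing train uses a variable cell of column $0$. These cells have total capacity $\kappa$, and thus carry exactly the increasing trains. Likewise, all usable cells of column $0$ have $u\ge1$, while the constraint cells of column $J$ have $u\le0$. The latter therefore carry exactly the decreasing trains.

It follows that increasing trains join variable cells and decreasing trains join constraint cells. Each band has the same weight at both ends, and trains of a given direction can change bands in only one direction. Hence every train stays in one band.

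A train in the band of $y_a$ switches once from $u=2a-1$ to $u=2a$, skipping a single value $v^*$ of $v$. If $v^*\le V$, it uses every special cell of $y_a$ in an upper constraint. If $v^*>V$, it uses every special cell of $y_a$ in a lower constraint. Define $y_a$ as the total weight of the trains of the first kind, so that $y_a\in\{0\}\cup[\gamma,1]$. A special cell of $y_a$ then leaves capacity at most $y_a$ for decreasing trains in a lower constraint, and at most $1-y_a$ in an upper constraint.

Finally, every train in a constraint band uses a special cell of that constraint. Indeed, the columns of these cells satisfy $j_1>\dots>j_R$. Let $i$ be the least index for which the train has $v\le v_i$ in column $j_i$; the index $R$ qualifies. If $i=1$, then $v=v_1$ there. If $i>1$, the train has $v\ge v_i$ in column $j_{i-1}$, and hence also in column $j_i$. In both cases it uses the $i$th special cell.

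Comparing demands with the remaining capacities gives

$$1\le\sum_iy_{a_i}\quad\text{for a lower constraint},\qquad R-1\le\sum_i(1-y_{a_i})\quad\text{for an upper constraint}.$$

Thus $y$ solves the system. □

For Proposition 3, apply this construction with $R=2$ to the system $y_1+y_2=y_2+y_3=y_1+y_3=1$, writing each equation as a lower and an upper constraint. The system has no binary solution, so the instance has no $1$-packing. Now, in every band, let one train of weight $1/2$ follow each of the two values of the band through the interior columns. This fills the end cells and loads each interior cell by at most one, so it is a packing with all weights $1/2$.
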